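\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newcommand*{\urf}{\bm{u}}
\newcommand{\tp}{^{\top}}
\newcommand{\itp}{^{-\top}}
\newcommand{\fro}{\mathsf{F}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fl}{f{}l}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the Worst-Case Instability of Householder Reconstruction\\
and a Stable Choice of Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Householder reconstruction turns a matrix \(V\) with \(k\) orthonormal columns
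into Householder vectors by means of an LU factorization with freely chosen
signs.
It is the method behind LAPACK's \texttt{xORHR\_COL}, and it is used as a
stable building block of communication-avoiding algorithms.
We prove that with the standard signs it is unstable in the worst case.
Its growth factor, which multiplies the loss of orthogonality of \(V\), has
maximum exactly \(2^k\).
For an explicit matrix with \(200\) columns and condition number one, TSQR
followed by reconstruction in IEEE double precision, with \(\sign(0)=1\),
returns an ``orthogonal'' factor of norm at least \(8192\).
The cause is the textbook rule of avoiding cancellation.
If \(k\ge2\ln(7/\delta)\), every deterministic method that obeys this rule and
collects no information from the lower rows has error above
\(\sqrt\delta/20\) on some input that is orthonormal to within \(\delta\).
We then give a sign rule for real matrices whose growth factor is at most
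\(k+1\), the best worst-case bound that any choice of signs allows.
It keeps the output format and adds about \(2k^3/3\) flops, all on the top
\(k\times k\) block.
We prove that it is stable in floating-point arithmetic with unit
roundoff~\(\urf\) whenever \(k^4(\delta+k^2\urf)\) is below an absolute
constant.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let \(A\in\mathbb R^{n\times k}\), \(n\ge k\), and suppose that a thin QR
factorization \(A=VR\) has been computed by a fast method such as
TSQR~\cite{DGHL2012} or Cholesky-QR.
Many applications need more than \(V\).
Blocked QR, band reduction, and two-stage orthogonalization all require an
\(n\times n\) orthogonal matrix \(H\) that extends \(V\), preferably stored as
\(k\) Householder vectors.

The usual way to obtain \(H\) is the \emph{Householder reconstruction} of
Ballard et al.~\cite{BDGJKN2015}.
It computes an LU factorization of \([P,0]\tp-V\), where \(P\) is a diagonal
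matrix of signs.
Each sign is chosen to avoid cancellation in the pivot, as in Householder-QR.
The method is implemented in the LAPACK routines \texttt{xORHR\_COL} and
\texttt{xGETSQRHRT}~\cite{LAPACK}.
It is used in parallel QR algorithms~\cite{BDGJK2018},
eigensolvers~\cite{SBDH2017}, and randomized pivoted QR~\cite{MMK2025}, and it
is regarded as stable; see, e.g., \cite[Corollary~III.7]{SBDH2017}.

A recent example of He and Shao~\cite{HS2026} gives reason for doubt.
They use the same LU factorization inside a two-stage orthogonalization
algorithm, and exhibit a matrix with \(k=100\) for which that algorithm loses
about ten digits.
They recommend a dense orthogonal \(P\) instead.
This suits their purpose, but it cannot serve for reconstruction, because
\(H\tp A\) is then no longer triangular.
So we ask how badly reconstruction itself can fail, and whether it can be
repaired without giving up its format or its low communication cost.

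Failure occurs on very simple inputs.
Take
\[
\xi=\bigl[2^{-1/2},2^{-2/2},\dotsc,2^{-k/2},2^{-k/2}\bigr]\tp,
\qquad
V=\begin{bmatrix}(I_{k+1}-2\xi\xi\tp)_{:,1:k}\\ \sqrt\delta\,I_k\end{bmatrix}.
\]
Then \(V\tp V=(1+\delta)I_k\), but even in exact arithmetic the reconstructed
matrix satisfies
\[
\norm{H\tp H-I}\ge2^k\delta .
\]
For \(\delta=2^{-53}\), orthogonality is lost completely at \(k=53\).

We show that \(2^k\) is the exact worst-case growth factor
(Theorem~\ref{thm:growth}), and we give a matrix on which TSQR followed by
reconstruction provably fails in IEEE arithmetic (Theorem~\ref{thm:ieee}).
The problem cannot be removed by a more careful implementation.
A deterministic method that collects no information from the lower rows of
\(V\) must either allow cancellation or lose half of the digits, once \(k\)
is moderately large (Theorem~\ref{thm:local}).
We therefore change the signs.
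A correction to the sign test, computed from the top block, lowers the
worst-case growth factor to its optimal value \(k+1\)
(Theorem~\ref{thm:rule}).
The resulting algorithm is stable in floating-point arithmetic under a
polynomial restriction on \(k\) (Theorem~\ref{thm:fp}).
Table~\ref{tab:summary} compares the two rules.

\begin{table}[!tb]
\centering
\caption{The two sign rules on matrices with \(k\) orthonormal columns (exact
arithmetic).}
\label{tab:summary}
\begin{tabular}{cccc}
\hline
Signs & Modulus of the pivots & Worst-case growth factor & Extra flops\\
\hline
standard & \(\ge1\) & \(2^k\) & none\\
Algorithm~\ref{alg:sign} & \(\ge2/(k+1)\) & \(k+1\) & about \(2k^3/3\)\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:existing} recalls the algorithm and the related work.
The negative results are in Section~\ref{sec:unstable}, the new rule is in
Section~\ref{sec:rule}, and its rounding error analysis is in
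Section~\ref{sec:rounding}.
Two longer proofs are given in the appendices.
We report no experiments, and all figures quoted for our examples are proved.

All matrices are real, \(\norm{\cdot}\) is the \(2\)-norm, and submatrices are
written with MATLAB-style colons.
We put \(\sign(a)=1\) for \(a\ge0\) and \(\sign(a)=-1\) for \(a<0\).

\section{Existing approaches}
\label{sec:existing}

\subsection{Householder reconstruction}
For signs \(p_1,\dotsc,p_k\in\{-1,1\}\), let
\[
P=\diag(p_1,\dotsc,p_k),\qquad X=\begin{bmatrix}P\\0\end{bmatrix},
\qquad W=X-V.
\]
Suppose that \(W=YU\), where \(U\) is upper triangular and nonsingular, and
\(Y=[y_1,\dotsc,y_k]\) is unit lower trapezoidal with top block
\(L=Y_{1:k,:}\).
Put \(M=UPL\itp\) and \(\tau_j=M_{j,j}=p_jU_{j,j}\).
The result can be used in the \emph{block form} or in the \emph{product form}:
\begin{equation}
\label{eq:forms}
H=I_n-YMY\tp,
\qquad\text{or}\qquad
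H_1\cdots H_k\quad\text{with}\quad H_j=I_n-\tau_jy_jy_j\tp.
\end{equation}
More generally, LAPACK splits \(\{1,\dotsc,k\}\) into consecutive blocks \(B\)
and represents the product of the matrices \(I_n-Y_{:,B}M_{B,B}Y_{:,B}\tp\).
If \(V\tp V=I_k\), all these forms equal the same orthogonal matrix, and it
maps \(X\) to \(V\)~\cite{BDGJKN2015}.
Hence \(A=VR\) becomes \(A=H[(PR)\tp,0]\tp\).

Algorithm~\ref{alg:hr} chooses the signs during the elimination.
We write \(a_j\) for the value of \(S_{j,j}\) at the start of step \(j\).
It depends on \(p_1,\dotsc,p_{j-1}\), and
\begin{equation}
\label{eq:tau}
U_{j,j}=p_j-a_j,\qquad \tau_j=1-p_ja_j .
\end{equation}
The \emph{standard signs} in line~\ref{line:sign} give
\(\tau_j=1+\abs{a_j}\ge1\).
The loop reads only the top block of \(V\), and each further row of \(Y\)
needs only \(U\) and the same row of \(V\).
This is why the method requires so little communication.

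\begin{algorithm}[!tb]
\caption{Householder reconstruction~\cite{BDGJKN2015}.}
\label{alg:hr}
\begin{algorithmic}[1]
\REQUIRE A matrix \(V\in\mathbb R^{n\times k}\) with nearly orthonormal
columns.
\ENSURE \(P\), \(Y\), \(M\), and \(\tau_j=M_{j,j}\) as in~\eqref{eq:forms}.
\STATE \(S\gets V_{1:k,:}\), \(L\gets I_k\), \(U\gets0\).
\FOR{\(j=1\) \textbf{to} \(k\)}
\STATE \(p_j\gets-\sign(S_{j,j})\).
\label{line:sign}
\STATE \(U_{j,j}\gets p_j-S_{j,j}\),\quad
\(U_{j,j+1:k}\gets-S_{j,j+1:k}\),\quad
\(L_{j+1:k,j}\gets-S_{j+1:k,j}/U_{j,j}\).
\STATE \(S_{j+1:k,j+1:k}\gets S_{j+1:k,j+1:k}+L_{j+1:k,j}U_{j,j+1:k}\).
\ENDFOR
\STATE \(Y_{1:k,:}\gets L\).
Solve \(Y_{k+1:n,:}U=-V_{k+1:n,:}\) and \(ML\tp=UP\) by substitution.
\end{algorithmic}
\end{algorithm}

The error bounds in~\cite{BDGJKN2015} concern the first \(k\) columns of the
block form, and our results do not contradict them.
However, a trailing matrix update uses all columns of \(H\).

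\subsection{Generalized Householder transformations}
He and Shao~\cite{HS2026} work with the basis--kernel
representation~\cite{SB1995} \(I_n-WT^{-1}W\tp\), where \(T=W\tp X\).
The following lemma identifies it with the block form.
The identity~\eqref{eq:loss} is taken from the proof
of~\cite[Theorem~1]{HS2026}.

\begin{lemma}
\label{lem:id}
Let \(V\in\mathbb R^{n\times k}\) be arbitrary, and let \(W=YU\) be as above.
Put \(E=V\tp V-I_k\) and \(F=U\itp EU^{-1}\).
Then \(H=I_n-WT^{-1}W\tp\), \(HX=V\), and
\begin{gather}
WT\itp=YL^{-1}P,\qquad WT^{-1}=YMU\itp,\label{eq:WT}\\
W\tp W=T+T\tp+E,\qquad Y\tp Y=M^{-1}+M\itp+F,\label{eq:gram}\\
H\tp H-I_n=(YL^{-1}P)\,E\,(YL^{-1}P)\tp.\label{eq:loss}
\end{gather}
\end{lemma}

\begin{proof}
We have \(T=U\tp L\tp P\).
This gives~\eqref{eq:WT}, \(WT^{-1}W\tp=YMY\tp\), and \(HX=X-W=V\).
The first identity in~\eqref{eq:gram} follows from \(T=I_k-V\tp X\).
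The second follows from the first, because \(U\itp TU^{-1}=M^{-1}\).
Finally, \(H\tp H-I_n=WT\itp(W\tp W-T-T\tp)T^{-1}W\tp\).
\end{proof}

\subsection{Other selection rules}
For a square orthogonal matrix, Kahan~\cite{Kahan2006} asked whether signs can
be chosen so that its Cayley transform is small.
O'Dorney~\cite{ODorney2014} proved that signs exist for which all entries of
the transform are at most one in modulus, and Biborski~\cite{Biborski2026}
gave an efficient construction of signs for which the transform is defined.
The idea behind our rule is to control a trace at each step by an averaging
argument.
We borrow it from column subset selection~\cite{Osinsky2023,CK2024}.

\section{Instability of the standard signs}
\label{sec:unstable}

\subsection{The growth factor}
In view of~\eqref{eq:loss}, we call
\[
g=\norm{YL^{-1}}^2
\]
the \emph{growth factor} of the reconstruction.
It satisfies \(\norm{H\tp H-I_n}\le g\norm E\), with equality when \(E\) is a
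multiple of the identity.
If \(E=0\), then~\eqref{eq:WT} and~\eqref{eq:gram} give
\begin{equation}
\label{eq:g}
g=\norm{T^{-1}+T\itp},\qquad \norm{y_j}^2=2/\tau_j .
\end{equation}

For \(1/2\le\omega<1\), define the unit vector \(\xi\in\mathbb R^{k+1}\) and
the matrix \(V_\omega\) by
\begin{equation}
\label{eq:Vomega}
\xi_j^2=(1-\omega)\omega^{j-1}\ \ (j\le k),\qquad \xi_{k+1}^2=\omega^k,
\qquad V_\omega=(I_{k+1}-2\xi\xi\tp)_{:,1:k},
\end{equation}
with all \(\xi_j>0\).

\begin{theorem}
\label{thm:growth}
Let \(V\tp V=I_k\).
For any signs for which the factorization exists,
\(g\le\prod_{j}(2/\tau_j)\).
In particular, the standard signs give \(g\le2^k\).
For \(V_\omega\) they give \(g=\omega^{-k}\), which is \(2^k\) when
\(\omega=1/2\).
On the input \([V_\omega\tp,\sqrt\delta\,I_k]\tp\), for which
\(\norm E=\delta\), they give \(\norm{H\tp H-I}\ge\omega^{-k}\delta\) in exact
arithmetic.
\end{theorem}

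\begin{proof}
The top block of \(YL^{-1}\) is \(I_k\), so all its singular values are at
least one.
Since \(\det L=1\), Hadamard's inequality and~\eqref{eq:g} give
\[
g\le\det(L\itp Y\tp YL^{-1})=\det(Y\tp Y)\le\prod_{j=1}^k\frac2{\tau_j}.
\]
For \(V_\omega\), consider
\begin{equation}
\label{eq:Bj}
B_j=I_j+(V_\omega)_{1:j,1:j}=2\bigl(I_j-\xi_{1:j}\xi_{1:j}\tp\bigr).
\end{equation}
As \(\norm{\xi_{1:j}}^2=1-\omega^j\), this matrix has smallest eigenvalue
\(2\omega^j\) and determinant \((2\omega)^j\).
If \(p_1=\dotsb=p_{j-1}=-1\), then
\(1+a_j=\det B_j/\det B_{j-1}=2\omega\ge1\), so \(p_j=-1\).
Thus \(P=-I_k\) and \(T=B_k\), and~\eqref{eq:g} yields \(g=\omega^{-k}\).
Appending the rows \(\sqrt\delta\,I_k\) leaves \(P\) and \(L\) unchanged and
only adds rows to \(Y\).
The last claim now follows from~\eqref{eq:loss} with \(E=\delta I_k\).
\end{proof}

\begin{remark}
Suppose \(V\tp V=I_k\) and \(\norm{V_{k+1:n,:}x}\ge\sigma\norm x\) for all
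\(x\), where \(\sigma>0\).
Then \(\norm{V_{1:k,:}}\le1-\sigma^2/2\), so \(g\le4/\sigma^2\) for all signs.
Large growth therefore requires a vector in the range of \(A\) that is
concentrated in the first \(k\) rows.
Tests with tall random matrices are unlikely to reveal it.
\end{remark}

\subsection{A failure in IEEE arithmetic}
Theorem~\ref{thm:growth} assumes a particular error in \(V\).
We now give an input for which TSQR itself produces a harmful error.
Let \(k=5m\).
For \(\nu=0,\dotsc,m-1\), define vectors in \(\mathbb R^{k+1}\) by
\begin{align*}
d_{5\nu+1}&=e_{5\nu+1}-\tfrac12(e_{5\nu+2}+e_{5\nu+3}+e_{5\nu+4}+e_{5\nu+6}),\\
d_{5\nu+i}&=e_{5\nu+i}-e_{5\nu+6},\qquad i=2,\dotsc,5.
\end{align*}
Each \(\Gamma_j=I_{k+1}-d_jd_j\tp\) is a reflector.
Put
\begin{equation}
\label{eq:A}
C=-(\Gamma_1\cdots\Gamma_k)_{:,1:k},\qquad \mu=2^{-27},\qquad
A=\begin{bmatrix}C\\ \mu I_k\end{bmatrix}.
\end{equation}
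The entries of \(C\) turn out to be multiples of \(1/4\), so \(A\) is stored
exactly.
Since \(A\tp A=(1+2^{-54})I_k\), its condition number is one.

\begin{theorem}
\label{thm:ieee}
Let \(1\le m\le500\).
Use IEEE double precision with rounding to nearest, and take the sign of every
zero to be \(1\).
Apply TSQR to the matrix \(A\) in~\eqref{eq:A}, with the two leaves \(C\) and
\(\mu I_k\) and with unblocked Householder-QR at each node.
Then apply Algorithm~\ref{alg:hr} to the computed orthonormal factor.
For every block size, including both forms in~\eqref{eq:forms}, the matrix
\(\tilde H\) represented by the output satisfies
\[
\norm{\tilde He_{k+1}}^2\ge1+2^{2m-54}.
\]
\end{theorem}

The proof is in Appendix~\ref{sec:proof-ieee}.
For \(k=135\) the loss of orthogonality is at least one, and for \(k=200\) we
have \(\norm{\tilde H}\ge8192\).
In the latter case there is a column \(c\) with
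\(\norm{\tilde H\tp c}\ge8192\norm c\).
A blocked QR factorization of \([A,c]\) that updates \(c\) by
\(\tilde H\tp\) is therefore not backward stable.
All \(a_j\) vanish in this example, so the convention for \(\sign(0)\) matters.
The next result does not depend on ties.

\subsection{Cancellation is necessary}
Consider any deterministic method that maps
\(V\in\mathbb R^{(2k+1)\times k}\) to signs \(P\), scalars \(\tau_j\), and a
unit lower trapezoidal matrix \(Y\).
It may use exact arithmetic and any amount of work.
We call it \emph{local} if \(P\), the \(\tau_j\), and the first \(k+1\) rows of
\(Y\) do not depend on the last \(k\) rows of \(V\).
This holds whenever the processor that owns those \(k\) rows sends nothing to
the others, as in Algorithm~\ref{alg:hr}.
We say that the output has \emph{error at most \(\eta\)} if
\begin{equation}
\label{eq:error}
\norm{H_1\cdots H_kX-V}\le\eta,\qquad
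\bigl\lvert\tau_j\norm{y_j}^2-2\bigr\rvert\le\eta\quad(1\le j\le k).
\end{equation}
The second condition says that each \(H_j\) is nearly a reflector.
The textbook rule of avoiding cancellation is the requirement \(\tau_j\ge1\).

\begin{theorem}
\label{thm:local}
Let \(0<\theta\le1\), \(0<\delta\le1\), and \(k\ge(2/\theta)\ln(7/\delta)\).
For every local method that always returns \(\tau_1,\dotsc,\tau_k\ge\theta\),
there is an input with \(\norm{V\tp V-I_k}\le\delta\) on which the error exceeds
\(\theta\sqrt\delta/20\).
\end{theorem}

\begin{proof}
Put \(\omega=1-\theta/4\) and \(\eta=\theta\sqrt\delta/20\).
Suppose that~\eqref{eq:error} holds on both of the inputs
\[
V^{(0)}=\begin{bmatrix}V_\omega\\0\end{bmatrix},\qquad
V^{(1)}=\begin{bmatrix}V_\omega\\ \sqrt\delta\,I_k\end{bmatrix}.
\]
Let \(J\) be the largest integer with
\(\omega^J\ge8\eta/\theta=\frac25\sqrt\delta\).
We have \(1\le J\le k\), because \(\omega\ge3/4\) and
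\(\omega^k\le e^{-k\theta/4}\le\sqrt{\delta/7}\).

Fix either input and let \(V'=H_1\cdots H_kX\).
The product equals \(I-YNY\tp\) for an upper triangular \(N\) with diagonal
entries \(\tau_j\).
Hence \(X-V'=YU'\), where \(U'=NL\tp P\) is upper triangular with diagonal
entries \(p_j\tau_j\).
So the output is an exact factorization for \(V'\), and
\(\tau_j=1-p_ja_j'\) by~\eqref{eq:tau}, where the prime refers to \(V'\).

We claim that \(p_j=-1\) for all \(j\le J\).
Assume this for the indices below \(j\), and put \(B_j'=I_j+V'_{1:j,1:j}\).
With \(B_j\) from~\eqref{eq:Bj}, we have \(\norm{B_j'-B_j}\le\eta\) and
\(\rho:=\eta\norm{B_j^{-1}}\le\theta/16\).
Write \(B_j'=B_j^{1/2}(I+\Delta)B_j^{1/2}\), where \(\norm\Delta\le\rho\).
Then
\[
0<(B_j'^{-1})_{j,j}\le\frac{(B_j^{-1})_{j,j}}{1-\rho}=\frac1{2\omega(1-\rho)}.
\]
As \((B_j'^{-1})_{j,j}=1/(1+a_j')\), it follows that
\(1+a_j'\ge2\omega(1-\rho)\).
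The choice \(p_j=1\) would give \(\tau_j=1-a_j'\le\theta/2+2\rho<\theta\).
This proves the claim, and it also shows that \(\tau_J=1+a_J'\ge4/3\).

The vector \(U'^{-1}e_J\) is \(-B_J'^{-1}e_J\) padded with zeros.
Its norm lies between \(\frac{16}{17}\beta\) and \(\frac{16}{15}\beta\), where
\(\beta=\norm{B_J^{-1}e_J}\).
From \(B_J^{-1}=\frac12(I+\omega^{-J}\xi_{1:J}\xi_{1:J}\tp)\) and the
maximality of \(J\), we obtain
\[
\beta^2=\frac14\Bigl(1+\frac{\xi_J^2}{\omega^J}
+\frac{\xi_J^2}{\omega^{2J}}\Bigr)
\ge\frac{\theta}{16\,\omega^{J+1}}>\frac{\theta^2}{128\,\eta}.
\]

The last \(k\) entries of \(y_J\) form the vector
\(-V'_{k+2:2k+1,:}U'^{-1}e_J\).
Since \(\eta\le\sqrt\delta/20\), its norm is at least
\(\frac{19}{20}\cdot\frac{16}{17}\sqrt\delta\,\beta\) for the input \(V^{(1)}\),
and at most \(\frac1{20}\cdot\frac{16}{15}\sqrt\delta\,\beta\) for \(V^{(0)}\).
By locality, \(\tau_J\) and the other entries of \(y_J\) are the same for both
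inputs.
The two values of \(\tau_J\norm{y_J}^2\) therefore differ by at least
\(\frac43\cdot\frac34\delta\beta^2\).
By~\eqref{eq:error} they differ by at most \(2\eta\).
Thus \(2\eta>\delta\theta^2/(128\eta)\), that is,
\(\eta>\theta\sqrt\delta/16\), a contradiction.
\end{proof}

With \(\theta=1\) and \(\delta=2^{-53}\), the theorem applies for \(k\ge78\)
and gives an error above \(5\times10^{-10}\).
It also shows how much cancellation is needed.
Suppose that, for some fixed \(c\ge0\), a local method has error at most
\(k^c\delta\) when \(\delta=k^{-2c-4}\).
Taking \(\theta=(2/k)\ln(7/\delta)\), we see that for large \(k\) it must
sometimes return \(\tau_j=O(\log k/k)\).
The theorem says nothing about methods that are not local, such as running
Householder-QR on \(V\) itself.

\section{A stable choice of signs}
\label{sec:rule}

Let \(Z\in\mathbb R^{k\times k}\) satisfy \(\norm Z\le1\).
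The case to keep in mind is \(Z=V_{1:k,:}\).
Write \(P_j\) and \(Z_j\) for leading \(j\times j\) blocks, and put
\(G_j=P_j-Z_j\).
When \(G_j\) is nonsingular, define
\[
K_j=G_j^{-1}P_j+P_jG_j\itp-I_j,\qquad \phi_j=\tr K_j,
\]
with \(\phi_0=0\).
When \(G_{j-1}\) is nonsingular, define
\[
x_j=G_{j-1}^{-1}Z_{1:j-1,j},\quad
z_j=G_{j-1}\itp Z_{j,1:j-1}\tp,\quad
a_j=Z_{j,j}+Z_{j,1:j-1}x_j,\quad
b_j=z_j\tp P_{j-1}x_j .
\]
None of these four quantities depends on \(p_j\), and \(a_j\) is the same
number as in~\eqref{eq:tau}.
Our rule is
\begin{equation}
\label{eq:rule}
p_j=-\sign(a_j+b_j).
\end{equation}
The vectors \(x_j\) and \(z_j\) are obtained from the part of the LU
factorization that is already known; see Algorithm~\ref{alg:sign}.
This costs about \(2j^2\) flops in step \(j\), or \(2k^3/3\) in total.
The method remains local, and it needs no extra communication if one processor
holds the top block.

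\begin{algorithm}[!tb]
\caption{Choice of \(p_j\), replacing line~\ref{line:sign} of
Algorithm~\ref{alg:hr}.}
\label{alg:sign}
\begin{algorithmic}[1]
\STATE Solve \(U_{1:j-1,1:j-1}\,x=-U_{1:j-1,j}\) by substitution.
\STATE Solve \(L_{1:j-1,1:j-1}\tp z=-L_{j,1:j-1}\tp\) by substitution.
\STATE \(b\gets\sum_{i<j}p_ix_iz_i\).
\STATE \(p_j\gets-\sign(S_{j,j}+b)\).
\end{algorithmic}
\end{algorithm}

The next lemma explains the rule.
It allows a tolerance \(\zeta\) in the sign test, which will absorb rounding
errors later.

\begin{lemma}
\label{lem:step}
Let \(\norm Z\le1\), and let \(G_1,\dotsc,G_{j-1}\) be nonsingular.
\begin{enumerate}
\item[(a)] The matrix \(K_{j-1}\) is positive semidefinite, and both
\(\norm{G_{j-1}^{-1}Z_{1:j-1,j:k}}^2\) and \(\norm{z_j}^2\) are at most
\(\phi_{j-1}\).
\item[(b)] If \(p_j(a_j+b_j)\le\zeta\) with \(0\le\zeta<1\), then \(G_j\) is
nonsingular, and \(\tau_j=1-p_ja_j\) satisfies
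\[
\tau_j\ge\frac{2(1-\zeta)}{\phi_{j-1}+2},\qquad
\phi_j=\phi_{j-1}+1+\frac{2p_j(a_j+b_j)}{\tau_j}.
\]
\item[(c)] If \(G_j\) is nonsingular and \(\phi_1,\dotsc,\phi_j\le2k\), then
\(\norm{G_j^{-1}}\le3k^2\).
\end{enumerate}
\end{lemma}

\begin{proof}
For every nonsingular \(G_i\), direct multiplication gives
\[
K_i=G_i^{-1}(I-Z_iZ_i\tp)G_i\itp,\qquad
P_iK_iP_i=G_i\itp(I-Z_i\tp Z_i)G_i^{-1}.
\]
So \(K_i\) is positive semidefinite.
Submatrices of \(Z\) have norm at most one, and hence
\[
Z_{1:j-1,j:k}Z_{1:j-1,j:k}\tp\preceq I-Z_{j-1}Z_{j-1}\tp,\qquad
Z_{j,1:j-1}\tp Z_{j,1:j-1}\preceq I-Z_{j-1}\tp Z_{j-1}.
\]
Together with \(\norm{K_{j-1}}\le\phi_{j-1}\), this proves~(a).

The matrix \(G_j\) is nonsingular exactly when \(\tau_j\ne0\).
In that case the bordering formula gives
\begin{equation}
\label{eq:border}
G_j^{-1}=\begin{bmatrix}G_{j-1}^{-1}&0\\0&0\end{bmatrix}
+\frac1{p_j-a_j}\begin{bmatrix}x_j\\1\end{bmatrix}
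\begin{bmatrix}z_j\\1\end{bmatrix}\tp .
\end{equation}
It follows that
\[
(K_j)_{j,j}=\frac2{\tau_j}-1,\qquad
\phi_j=\phi_{j-1}+\frac{2(1+p_jb_j)}{\tau_j}-1,
\]
and the second identity is the formula in~(b).
Since \(0\le(K_j)_{j,j}\le\phi_j\), we obtain
\begin{equation}
\label{eq:key}
0\le\tau_j\le2,\qquad -2p_jb_j\le\phi_{j-1}\tau_j .
\end{equation}
These inequalities also hold when \(\tau_j=0\).
To see this, apply them to \(tZ\) with \(0<t<1\), for which every \(G_i\) is
nonsingular, and let \(t\to1\).
Under the hypothesis of~(b), \(-p_jb_j\ge1-\tau_j-\zeta\).
Substituting this into~\eqref{eq:key} gives the lower bound on \(\tau_j\).

For~(c), put \(\Omega_i=G_i^{-1}P_i-\diag(G_{i-1}^{-1}P_{i-1},0)\).
It has rank one by~\eqref{eq:border}, so
\(\norm{\Omega_i}\le\norm{\Omega_i+\Omega_i\tp}\).
The matrix \(\Omega_i+\Omega_i\tp=(I+K_i)-\diag(I+K_{i-1},0)\) is a difference
of two positive semidefinite matrices, each of norm at most \(1+2k\le3k\).
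Summing over \(i\le j\) proves~(c).
\end{proof}

\begin{theorem}
\label{thm:rule}
Let \(V\tp V=I_k\).
In exact arithmetic, Algorithm~\ref{alg:hr} with the rule~\eqref{eq:rule} does
not break down, and
\[
\tau_j\ge\frac2{j+1},\qquad g\le k+1,\qquad \norm{T^{-1}}\le3k^2 .
\]
For \(V=[e_2,\dotsc,e_{k+1}]\), every choice of signs gives \(g=k+1\).
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:step}(b) with \(Z=V_{1:k,:}\) and \(\zeta=0\).
By induction, \(\phi_j\le j\) and \(\tau_j\ge2/(j+1)\).
Since \(T=G_k\tp P\), equation~\eqref{eq:g} gives
\(g=\norm{I+K_k}\le1+\phi_k\le k+1\).
The bound on \(T^{-1}\) is Lemma~\ref{lem:step}(c).
For the last matrix, \(y_j=e_j-p_je_{j+1}\).
Thus \(YL^{-1}\) consists of \(I_k\) and one more row with entries \(\pm1\),
and \(g=k+1\).
\end{proof}

By the discussion after Theorem~\ref{thm:local}, the lower bound on \(\tau_j\)
is also optimal up to a factor \(O(\log k)\) among stable local methods.

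\begin{remark}
The error bounds for two-stage orthogonalization in~\cite[Theorem~3]{HS2026}
are governed by \(\norm{T^{-1}}\).
Theorem~\ref{thm:rule} shows that a diagonal \(P\) is enough to make this
quantity polynomial in \(k\).
\end{remark}

\begin{remark}
In exact arithmetic there is a randomized variant that avoids computing
\(b_j\).
Choose \(p_j=p\) with probability \((1-pa_j)/2\).
The contribution of \(p\) to the expectation of \(\phi_j-\phi_{j-1}\) is
\((1-pa_j)/2+p(a_j+b_j)\), and the two contributions sum to one.
If one choice has probability zero, the term to be omitted is nonnegative
by~\eqref{eq:key}.
Hence the expected growth factor is at most \(k+1\).
This variant is an instance of the LU-based sampling of determinantal point
processes~\cite{Poulson2020}.
\end{remark}

\section{Rounding error analysis}
\label{sec:rounding}

We assume that \(\fl(a\circ b)=(a\circ b)(1+\alpha)\) with
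\(\abs\alpha\le\urf\) for each of the four arithmetic operations.
Computed quantities carry a hat, and \(X\) is formed from the computed signs.
As is usual for Householder methods, we study the matrices that the computed
data represent:
\[
\hat H=I_n-\hat Y\hat M\hat Y\tp,\qquad
\hat H_j=I_n-\hat\tau_j\hat y_j\hat y_j\tp,\qquad
\hat\Pi=\hat H_1\cdots\hat H_k .
\]

\begin{theorem}
\label{thm:fp}
There are absolute constants \(c_0,c_1>0\) with the following property.
Let \(V\in\mathbb R^{n\times k}\) satisfy \(\norm{V\tp V-I_k}\le\delta\), put
\(\epsilon=\delta+k^2\urf\), and assume that \(k^4\epsilon\le c_0\).
Then Algorithm~\ref{alg:hr} with the signs of Algorithm~\ref{alg:sign} does not
break down, and \(\hat\tau_j\ge1/(4k)\) for all \(j\).
The block form satisfies
\[
\norm{\hat HX-V}\le c_1k^4\urf,\qquad
\norm{\hat H\tp\hat H-I_n}\le c_1(k\delta+k^{9/2}\urf).
\]
The product form satisfies
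\[
\max\Bigl\{\norm{\hat\Pi X-V},\ \norm{\hat\Pi\tp\hat\Pi-I_n},\
\max_j\bigl\lvert\hat\tau_j\norm{\hat y_j}^2-2\bigr\rvert\Bigr\}
\le c_1k^{5/2}\epsilon .
\]
\end{theorem}

The proof is in Appendix~\ref{sec:proof-fp}.
The bounds do not depend on \(n\).
The term \(k\delta\) cannot be improved by any choice of signs, as one sees by
appending \(\sqrt\delta\,I_k\) to the last matrix in Theorem~\ref{thm:rule}.
We have not tried to minimize the other powers of \(k\).

\begin{corollary}
\label{cor:qr}
Under the assumptions of Theorem~\ref{thm:fp}, suppose also that
\(\norm{A-VR}\le\delta\norm A\).
Let \(\tilde H\) be \(\hat H\) or \(\hat\Pi\).
Then there is an orthogonal matrix \(Q\) such that
\[
\norm{\tilde H-Q}=O(k^{5/2}\epsilon),\qquad
\Bigl\lVert A-Q\begin{bmatrix}PR\\0\end{bmatrix}\Bigr\rVert
=O(k^{5/2}\epsilon)\norm A .
\]
\end{corollary}

\begin{proof}
Let \(Q\) be the orthogonal polar factor of \(\tilde H\), so that
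\(\norm{\tilde H-Q}\le\norm{\tilde H\tp\tilde H-I_n}\).
Then use \(A-QXR=(A-VR)+(V-\tilde HX)R+(\tilde H-Q)XR\) and
\(\norm R=O(\norm A)\).
\end{proof}

Thus, in the stated range of \(k\), any backward stable thin QR factorization
can be converted into a backward stable QR factorization in Householder format.
No assumption is made on the rank or the condition number of \(A\).

\section{Conclusion}
The sign convention that makes Householder-QR safe makes Householder
reconstruction exponentially unstable in the worst case.
A local deterministic method has to accept small pivots in order to be stable.
The rule~\eqref{eq:rule} does so, and it attains the optimal worst-case growth
factor \(k+1\) without changing the output format.
Our positive results are for real matrices.
The complex case, an efficient implementation for a distributed top block, and
a rounding error analysis of the randomized variant remain to be studied.

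\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:ieee}}
\label{sec:proof-ieee}

Put \(\nu(j)=\lfloor(j-1)/5\rfloor\), and call \(j\) a \emph{leader} if
\(j=5\nu(j)+1\).
If \(j\) is not a leader, then \(\Gamma_j\) swaps the coordinates \(j\) and
\(5\nu(j)+6\).
If \(j\) is a leader, the entries of \(\Gamma_j\) lie in
\(\{0,1,\frac12,\frac34,-\frac14\}\).

\paragraph{Partial products}
Apply \(\Gamma_i\Gamma_{i+1}\cdots\Gamma_j\) to a coordinate vector, one factor
at a time from the right.
It remains a coordinate vector until some \(\Gamma_{5\nu+1}\) acts
nontrivially.
It then becomes a column of that matrix, supported in the positions
\(5\nu+1,\dotsc,5\nu+6\).
The next factor \(\Gamma_{5\nu}\), if present, moves the entry in position
\(5\nu+1\) to position \(5\nu\).
The remaining factors have no effect, because \(d_h\) with \(h<5\nu\) vanishes
in position \(5\nu\) and beyond position \(5\nu+1\).
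Hence all entries of these partial products are multiples of \(1/4\).
The same reasoning shows that column \(l\) of \(\Gamma_i\cdots\Gamma_k\)
vanishes above row \(5\nu(l)\).

Let \(C_j=-(\Gamma_j\cdots\Gamma_k)_{:,1:k}\), so that \(C_1=C\) and
\(C_{k+1}=-[I_k,0]\tp\).
Column \(j\) of \(C_j\) is \(d_j-e_j\).
It has norm one, and its first \(j\) entries are zero.

\paragraph{TSQR}
In step \(j\), Householder-QR on the first leaf meets \(C_j\), generates
\(\Gamma_j\), and produces \(C_{j+1}\).
All intermediate quantities are small multiples of \(1/16\), so there is no
rounding, and the triangular factor is \(-I_k\).
The second leaf has the exact factors \(sI_k\) and \(s\mu I_k\), where
\(s=\pm1\) depends on the convention for zero subcolumns.

The root factorizes \([-I_k,s\mu I_k]\tp\), whose columns have disjoint
supports.
Each column norm \(\sqrt{1+2^{-54}}\) is computed as \(1\).
The \(j\)th reflector then has the scalar \(2\) and the vector
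\([e_j\tp,-\frac12s\mu e_j\tp]\tp\).
So the computed factors at the root are \([-I_k,s\mu I_k]\tp\) and \(I_k\).
Applying the leaf reflectors runs through \(C_{k+1},\dotsc,C_1\), again without
rounding.
Thus TSQR returns \(V=A\).

\paragraph{The factors \(L\), \(U\), and \(M\)}
Since \(C_j=\Gamma_jC_{j+1}\), we have
\[
C_{k+1}-C=\sum_{j=1}^kd_j\,(d_j\tp C_{j+1}).
\]
The row \(d_j\tp C_{j+1}\) starts with \(j-1\) zeros, followed by \(-1\).
So this is the factorization of the first \(k+1\) rows of \(W\) for \(P=-I_k\),
and \(Y_{1:k+1,:}=D:=[d_1,\dotsc,d_k]\).
In step \(j\) the active part of \(S\) agrees with \(C_j\).
Hence \(a_j=0\), and the standard rule does choose \(p_j=-1\).
Above the diagonal, \(U_{j,l}=-(C_j)_{j,l}\).
This is a multiple of \(1/4\) of modulus at most one, and it is zero unless
\(j\ge5\nu(l)\).

Expanding the product gives \(\Gamma_1\cdots\Gamma_k=I-DMD\tp\), where \(M\) is
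unit upper triangular and
\(M_{i,j}=-d_i\tp\Gamma_{i+1}\cdots\Gamma_{j-1}d_j\) for \(i<j\).
Multiplication by \(C_{k+1}\) shows that \(U=-ML\tp\), so this is the matrix
\(M\) of Algorithm~\ref{alg:hr}.
Its entries are multiples of \(1/16\) of modulus at most two.
Consequently, every intermediate quantity in the computation of \(D\), \(U\),
and \(M\) is a multiple of \(1/32\) of modulus at most \(2k+2\).
No rounding occurs, whatever the order of summation.

\paragraph{The last \(k\) rows of \(Y\)}
These rows are \(-\mu U^{-1}=\mu L\itp M^{-1}\).
Consider forward substitution in \(Lx=e_i\).
The value at a leader \(5\nu+1\) passes half of itself to each of the positions
\(5\nu+2\), \(5\nu+3\), \(5\nu+4\), and \(5\nu+6\).
Every other position passes its full value to the next leader.
The value at the leaders therefore doubles from one group to the next, and
\begin{equation}
\label{eq:Linv}
(L^{-1})_{h,i}\in2^{\nu(h)-\nu(i)}\cdot\bigl\{0,\tfrac14,\tfrac12,1\bigr\},
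\qquad (DL^{-1})_{k+1,1}=-2^m .
\end{equation}
By~\eqref{eq:gram} applied to \(C\), the matrix \(M^{-1}\) is \(I_k\) plus the
strictly upper triangular part of \(D\tp D\).
Its entries are multiples of \(1/4\) of modulus at most two, and its \((h,l)\)
entry is zero unless \(\nu(l)-1\le\nu(h)\le\nu(l)\).
So \((U^{-1})_{i,l}\) is a multiple of \(2^{\nu(l)-\nu(i)-5}\) of modulus at
most \(20\cdot2^{\nu(l)-\nu(i)}\).

The substitution for the entry \((i,j)\) combines the right-hand side with at
most five nonzero terms \(\mu(U^{-1})_{i,l}U_{l,j}\), where
\(5\nu(j)\le l<j\).
Every partial sum is \(\mu2^{\nu(j)-\nu(i)-8}\) times an integer of modulus
below \(2^{16}\).
Thus these rows are also exact, and there is no overflow for \(m\le500\).

\paragraph{Loss of orthogonality}
Lemma~\ref{lem:id} now applies to the computed factors, with \(E=\mu^2I_k\) and
\(F=\mu^2U\itp U^{-1}\).
For a block \(B\), let \(H_B=I-Y_{:,B}M_{B,B}Y_{:,B}\tp\).
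As \(M\) is triangular, \((M^{-1})_{B,B}=(M_{B,B})^{-1}\),
and~\eqref{eq:gram} gives
\[
H_B\tp H_B-I=Y_{:,B}M_{B,B}\tp F_{B,B}M_{B,B}Y_{:,B}\tp\succeq0 .
\]
So no factor \(H_B\) decreases the norm of a vector, and it suffices to consider
the last block, which acts first.

We have \(\Gamma_1\cdots\Gamma_ke_{k+1}=e_k\).
Hence \(DMD\tp e_{k+1}=-d_k\), that is, \(MY\tp e_{k+1}=-e_k\).
For the last block, \(M_{B,B}Y_{:,B}\tp e_{k+1}\) is the trailing part of this
vector.
Therefore
\[
\norm{H_Be_{k+1}}^2=1+F_{k,k}=1+\mu^2\norm{U^{-1}e_k}^2 .
\]
Finally, \(U^{-1}e_k=-U^{-1}MY\tp e_{k+1}=L\itp D\tp e_{k+1}\), whose first
entry is \(-2^m\) by~\eqref{eq:Linv}.
This gives the bound \(1+2^{2m-54}\).
\qed

\section{Proof of Theorem~\ref{thm:fp}}
\label{sec:proof-fp}

All constants in \(O(\cdot)\) are absolute, and \(c_0\) is chosen small enough
in terms of them.
We use one standard result~\cite[Theorem~8.5]{Higham2002}: substitution with a
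triangular matrix \(N\) of order at most \(k\) solves exactly a system with
matrix \(N+\Delta N\), where \(\abs{\Delta N}\le O(k\urf)\abs N\) entrywise.
We regard the substitution for \(Y_{k+1:n,:}\) as the continuation of the
elimination to the rows \(k+1,\dotsc,n\).
The rows of \(\hat U\) are denoted by \(\hat u_i\tp\).

Let \(Z=V_{1:k,:}/(1+\delta)\), so that \(\norm Z\le1\) and
\(\norm{Z-V_{1:k,:}}\le\delta\).
The symbols \(G_j\), \(K_j\), \(\phi_j\), \(x_j\), \(z_j\), \(a_j\), \(b_j\),
and \(\tau_j\) denote the exact quantities of Section~\ref{sec:rule} for this
\(Z\) and for the signs that the computation selects.

\paragraph{The elimination}
We prove by induction that each \(G_i\) is nonsingular and that
\begin{equation}
\label{eq:ind}
\phi_i\le2i,\qquad \hat\tau_i\ge\frac1{4k},\qquad
\norm{\hat y_i}^2\le\frac3{\hat\tau_i},\qquad
\norm{\hat u_i}^2\le3\hat\tau_i .
\end{equation}
Assume this for all \(i<j\).
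Let \(\hat S\) be the computed active submatrix, with rows \(j,\dotsc,n\) and
columns \(j,\dotsc,k\), and put
\[
V'=\begin{bmatrix}P_{j-1}&0\\0&\hat S\end{bmatrix}
-\sum_{i<j}\hat y_i\hat u_i\tp .
\]
Each entry has undergone at most \(k\) updates, followed by at most one
division or one subtraction from \(p_i\).
Hence
\(\abs{V'-V}\le O(k\urf)\bigl(\abs V+\sum_{i<j}\abs{\hat y_i}\abs{\hat u_i}\tp\bigr)\).
By~\eqref{eq:ind}, \(\norm{\hat y_i}\norm{\hat u_i}\le3\), and so
\begin{equation}
\label{eq:back}
\norm{V'-V}=O(k^2\urf),\qquad \norm{V'_{1:k,:}-Z}=O(\epsilon),\qquad
\norm{E'}=O(\epsilon),
\end{equation}
where \(E'=V'^{\top}V'-I_k\).
By construction, the leading parts of \(\hat L\) and \(\hat U\) are the exact LU
factors of \(G'=P_{j-1}-V'_{1:j-1,1:j-1}\), and
\[
\hat S=V'_{j:n,j:k}+V'_{j:n,1:j-1}\Xi,\qquad
\text{where}\quad \Xi=G'^{-1}V'_{1:j-1,j:k}.
\]

By Lemma~\ref{lem:step}, \(\norm{G_{j-1}^{-1}}\le3k^2\), and the norms of
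\(G_{j-1}^{-1}Z_{1:j-1,j:k}\), \(x_j\), and \(z_j\) are at most \(\sqrt{2k}\).
It follows that
\begin{equation}
\label{eq:pert}
\text{an \(O(\epsilon)\) change in the data of these three systems changes their
solutions by \(O(k^{5/2}\epsilon)\).}
\end{equation}
In particular, \(\norm\Xi=O(\sqrt k)\) and
\(\abs{\hat a_j-a_j}=O(k^{5/2}\epsilon)\), where \(\hat a_j\) is the leading
entry of \(\hat S\).

Multiply the two perturbed triangular systems of Algorithm~\ref{alg:sign} by
the leading parts of \(\hat L\) and \(\hat U\tp\), respectively.
This shows that the computed vectors satisfy
\[
(G'+\hat L\Delta U)\hat x=V'_{1:j-1,j},\qquad
(G'+\Delta L\hat U)\tp\hat z=(V'_{j,1:j-1})\tp .
\]
Both perturbations have norm \(O(k^2\urf)\) by~\eqref{eq:ind}.
So~\eqref{eq:pert} applies to \(\hat x\) and \(\hat z\), and
\(\abs{\hat b_j-b_j}=O(k^3\epsilon)\).

Rounding the sum \(\hat a_j+\hat b_j\) does not change its sign.
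Thus \(p_j(a_j+b_j)\le\zeta\) for some \(\zeta=O(k^3\epsilon)\), and
\(\zeta\le1/(4k)\) when \(c_0\) is small.
Lemma~\ref{lem:step}(b) shows that \(G_j\) is nonsingular and that
\[
\tau_j\ge\frac{1-\zeta}{j}\ge\frac1{2k},\qquad
\phi_j\le\phi_{j-1}+1+4k\zeta\le2j .
\]
Since \(\hat\tau_j=\tau_j+O(k^{5/2}\epsilon)\), we also have
\(\hat\tau_j\ge1/(4k)\).

For a unit vector \(v\), let \(w=[(\Xi v)\tp,v\tp]\tp\).
Then \(V'w=[(P_{j-1}\Xi v)\tp,(\hat Sv)\tp]\tp\), so
\(\norm{\hat Sv}^2-1=w\tp E'w=O(k\epsilon)\).
The first row and the first column of \(\hat S\) therefore have squared norms at
most \(1+O(k\epsilon)\).
When their leading entry \(\hat a_j\) is replaced by \(p_j-\hat a_j\), the
squared norms are at most
\[
1-\hat a_j^2+(p_j-\hat a_j)^2+O(k\epsilon)
=2(1-p_j\hat a_j)+O(k\epsilon)\le\tfrac52\hat\tau_j .
\]
Up to signs and entrywise relative errors \(O(\urf)\), these two vectors are
\(\hat u_j\tp\) and \(\hat\tau_j\hat y_j\).
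This completes the induction.

\paragraph{The exact reconstruction of a nearby matrix}
From now on, let \(V'=X-\hat Y\hat U\).
It satisfies~\eqref{eq:back}, and Lemma~\ref{lem:id} applies to its first \(j\)
columns for every \(j\).
Denote the matrices in that lemma by \(W_j'\), \(T_j'\), \(M_j'\), and
\(H^{(j)}\), and put \(H^{(0)}=I_n\).
We have \(T_j'=G_j\tp P_j+O(\epsilon)\) and \(\norm{G_j^{-1}}\le3k^2\).
Hence \(\norm{T_j'^{-1}}=O(k^2)\) and
\(T_j'^{-1}+T_j'^{-\top}=I+K_j+O(k^4\epsilon)\).
With~\eqref{eq:gram} and \(\norm{K_j}\le2k\), this yields
\begin{equation}
\label{eq:WTbound}
\norm{W_j'T_j'^{-1}}^2=O(k),\qquad \norm{W_j'T_j'^{-\top}}^2=O(k).
\end{equation}
In particular, \(H^{(k)}X=V'\) and
\(\norm{(H^{(k)})\tp H^{(k)}-I_n}=O(k\epsilon)\).

Now compare~\eqref{eq:border} for \(V'\) with the inverse of its LU
factorization.
The leading \(j\) entries of \(\hat U_{j,j}\hat U^{-1}e_j\) and of
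\(\hat L\itp e_j\) are \([x_j'^{\top},1]\tp\) and \([z_j'^{\top},1]\tp\), where
the primes refer to \(V'\).
The remaining entries are zero.
So~\eqref{eq:pert} gives
\begin{equation}
\label{eq:cols}
\hat\tau_j\norm{\hat U^{-1}e_j}=O(\sqrt k),\qquad
\norm{\hat L^{-1}}_\fro=O(k).
\end{equation}

\paragraph{The block form}
Row \(i\) of \(\hat M\) satisfies
\(\hat m_i\tp(\hat L+\Delta L_i)\tp=\hat u_i\tp P\).
Here \(\norm{\Delta L_i}=O(k^2\urf)\), because \(\norm{\hat L}_\fro^2\le12k^2\)
by~\eqref{eq:ind}.
By~\eqref{eq:cols}, \(\norm{\hat m_i}=O(k)\norm{\hat u_i}\).
Row \(i\) of \(\Delta=\hat M\hat L\tp-\hat UP\) thus has norm
\(O(k^3\urf)\norm{\hat u_i}\), and
\[
\norm{\hat Y\Delta}\le O(k^3\urf)\sum_i\norm{\hat y_i}\norm{\hat u_i}
=O(k^4\urf).
\]
We have \(\hat H-H^{(k)}=-\hat Y\Delta(\hat Y\hat L^{-1})\tp\), which has norm
\(O(k^{9/2}\urf)\) by~\eqref{eq:WT} and~\eqref{eq:WTbound}.
Also, \(\hat HX-V'=-\hat Y\Delta P\).
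Both bounds for the block form follow.

\paragraph{The product form}
Let \(F'=\hat U\itp E'\hat U^{-1}\).
The diagonal of~\eqref{eq:gram}, together with~\eqref{eq:ind}
and~\eqref{eq:cols}, gives
\[
\bigl\lvert\hat\tau_j\norm{\hat y_j}^2-2\bigr\rvert
=\hat\tau_j\abs{F'_{j,j}}=O(k^2\epsilon).
\]
Hence \(\norm{\hat H_j}\le1+O(k^2\epsilon)\), and every partial product of the
\(\hat H_j\) has norm \(O(1)\).
By the off-diagonal part of~\eqref{eq:gram}, the last column of \(M_j'\) above
the diagonal is
\(-\hat\tau_jM_{j-1}'(\hat Y_{:,1:j-1}\tp\hat y_j-F'_{1:j-1,j})\).
Using~\eqref{eq:WT}, we obtain
\begin{align*}
H^{(j-1)}\hat H_j-H^{(j)}
&=\hat\tau_j\hat Y_{:,1:j-1}M_{j-1}'F'_{1:j-1,j}\,\hat y_j\tp\\
&=(W_{j-1}'T_{j-1}'^{-1})\,E'_{1:j-1,:}\,(\hat\tau_j\hat U^{-1}e_j)\,
\hat y_j\tp .
\end{align*}
The four factors have norms \(O(\sqrt k)\), \(O(\epsilon)\), \(O(\sqrt k)\), and
\(O(\sqrt k)\).
Telescoping over \(j\) gives \(\norm{\hat\Pi-H^{(k)}}=O(k^{5/2}\epsilon)\),
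which proves the remaining bounds.
\qed

\end{document}
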